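# Pure Equilibria of the Payment Network Creation Game Are Complete Bipartite at Intermediate Fixed Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the payment network creation game of Avarikioti, Scheuner and Wattenhofer, each of $N$ nodes sends $k$ payments to every other node. A channel costs $F_B$, and an intermediary earns a fixed fee $f_0$ per payment. Several networks are known to be Nash equilibria of this game, among them a family of complete bipartite graphs. We ask whether there are any others.

Let $\alpha=F_B/(kf_0)$. We prove that for $500\le\alpha\le N/500$ there are none. In every pure Nash equilibrium, $N/\alpha+O(1)$ centers open channels to all remaining nodes, and no other channel exists. This range of $\alpha$ is optimal up to the two constants. We also show that a pure equilibrium exists for every positive fee, and that for all $\alpha>1$ every pure equilibrium costs $\Theta(1+N/\alpha)$ times the social optimum.

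## 1 Introduction

A payment channel lets two parties make many payments at the price of a constant number of blockchain transactions. In a network of channels, such as Lightning [15], parties without a common channel can pay each other through intermediaries, who charge for the service. A node may therefore open a channel either to save fees or to earn them.

Avarikioti, Scheuner and Wattenhofer [4] model these incentives as a network creation game. For a fixed fee and uniform demand, they test several candidate networks. The star is stable when the fee is low, and the clique when it is high. In between, they find a sequence of complete bipartite graphs $K_{c,N-c}$, each stable in a narrow interval of fees.

Testing candidates shows which networks can form, but does not show which must. The graph $K_{c,N-c}$ has about $c$ times as many channels as needed when $c\ll N$, and almost all of its traffic passes through $c$ nodes. The same fee might also support a much cheaper equilibrium, or one without large intermediaries. Are the complete bipartite graphs merely convenient examples, or does the fee force them?

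**Our Contributions.** We work in the fixed-fee model of [4] with uniform demand, and all our results concern pure equilibria. Let $\alpha=F_B/(kf_0)$, so that a large $\alpha$ means a low fee.

Our main result is that the fee does force the network when $500\le\alpha\le N/500$ (Theorem 3). Every equilibrium is then exactly a complete bipartite graph $K_{c,N-c}$, all channels are opened by the $c$ centers, and $c$ takes one of at most two values. Unless $(N-1)/\alpha$ lies within $3/\alpha$ of an integer, the equilibrium is unique up to renaming the nodes. Moreover, the money spent on channels equals the total routing fees up to a factor $1+O(1/\alpha+\alpha/N)$. The classification carries over, in the same range, to the structural holes game of Kleinberg et al. [11] with harmonic benefits and uniform link costs.

The constant 500 is not optimized, and the range is nonempty only for $N\ge250{,}000$. Some restriction is needed at both ends, since we exhibit other equilibria for $\alpha$ just below $5/2$ and for $\alpha\ge5N$.

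Two further results hold for every $N\ge4$. First, an equilibrium exists for every positive fee (Theorem 1). This includes the interval between the complete bipartite graphs and the clique, roughly $1<\alpha<2$, which [4] leaves uncovered. Second, for every $\alpha>1$ the prices of anarchy and stability are both $\Theta(1+N/\alpha)$ (Theorem 2).

## 2 Model

This section recalls the game of [4] and fixes the notation.

*Capital & fees.* Channels have unlimited capital and can be used in both directions. Opening a channel costs the opener $F_B$, and so does an on-chain payment. The sender of an off-chain payment pays $f_0>0$ to each intermediary. A payment follows a uniformly random shortest path if this costs less than $F_B$, and goes on-chain otherwise.

*Payments & strategies.* There is a set $V$ of $N\ge4$ nodes, and each sends $k\ge1$ payments to every other. All nodes move simultaneously. Node $u$ chooses the set $S_u\subseteq V\setminus\{u\}$ to which it opens channels. An *equilibrium* is a pure strategy combination in which no node can strictly lower its own expected cost.

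*Notation.* We measure money in units of $kf_0$. A channel then costs $\alpha$, and $k$ on-chain payments cost $L=k\alpha$. The only property of $L$ that we use is $L\ge\alpha$, and the proofs also allow $L=\infty$.

The channels form a graph $G$ with $m$ edges, neighborhoods $\Gamma(u)$ and distances $\operatorname{dist}(s,t)$. Let $\Pi$ be the set of ordered pairs of distinct non-adjacent nodes, so $|\Pi|=N(N-1)-2m$. For $(s,t)\in\Pi$, let $\kappa(s,t)$ be the number of common neighbors of $s$ and $t$. The pair is *far* if $\kappa(s,t)=0$.

The *share* of $u$ in a pair $(s,t)$ of other nodes is the fraction of shortest $s$–$t$ paths through $u$ if $\operatorname{dist}(s,t)-1<L$, and zero otherwise.

*Cost Function.* Let $B(u)$ be the sum of the shares of $u$ over all ordered pairs. Then
$$\operatorname{cost}(u)=\alpha|S_u|+D(u)-B(u),\qquad D(u)=\sum_{t\ne u}\min\{\operatorname{dist}(u,t)-1,\,L\}.$$

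*Social Cost.* Every fee earned is paid by some sender, so $\sum_uB(u)\le\sum_uD(u)$. Hence the social cost $\mathrm{SC}=\sum_u\operatorname{cost}(u)$ is at least $\alpha m$.

*Social Optimum.* For $\alpha>1$ the minimum social cost is $\alpha(N-1)$. The star attains it, and a network with $j$ components has at least $N-j$ channels and at least $j-1$ pairs paying on-chain. The *price of anarchy* and the *price of stability* are the largest and smallest ratios of the social cost of an equilibrium to this optimum.

## 3 Channel Creation Game

We begin with inequalities that hold in every equilibrium. We then treat existence, social cost and the classification, in this order.

### 3.1 Basic Properties

The first lemma collects standard facts; compare [4, 10].

**Lemma 1.** *If $u$ opens additional channels, then $D(u)$ does not increase and no share of $u$ decreases. If $\alpha>1$, then in every equilibrium $G$ is connected and each channel is opened by one endpoint only.*

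*Proof.* Distances do not increase, and every new path passes through $u$. If the distance of a pair decreases, all its shortest paths now contain $u$. Otherwise, its old shortest paths remain and its new ones contain $u$. This proves the first claim.

A channel opened twice can be dropped by either endpoint at a profit. Suppose that $G$ is disconnected, and choose a node $u$, non-isolated if possible. Let $u$ open channels to all $j$ nodes outside its component. It pays $\alpha j$ and saves $Lj\ge\alpha j$. It also has two neighbors from different components of $G$, whose payments it now forwards. So its cost strictly decreases. ∎

The next lemma says that an equilibrium needs many competing routes, because any node could otherwise profit from connecting to everyone.

**Lemma 2.** *In an equilibrium with $\alpha>1$,*
$$\sum_{(s,t)\in\Pi}\frac1{\kappa(s,t)+1}\le\frac{\alpha|\Pi|}{N-2}\le\alpha N.\tag{1}$$
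*In particular, at most $\alpha N$ ordered pairs are far, and*
$$\sum_{(s,t)\in\Pi}\kappa(s,t)\ge|\Pi|\Big(\frac{N-2}{\alpha}-1\Big).\tag{2}$$

*Proof.* Let $u$ open channels to all its non-neighbors. It then pays no fees, and its share in each pair $(s,t)\in\Pi$ of other nodes is at least $1/(\kappa(s,t)+1)$. This is not profitable, so
$$D(u)-B(u)+\sum_{(s,t)\in\Pi,\ u\notin\{s,t\}}\frac1{\kappa(s,t)+1}\le\alpha(N-1-\deg u).$$
Sum over $u$. Each pair is counted $N-2$ times, the terms $D(u)-B(u)$ have nonnegative sum, and the right sides add up to $\alpha|\Pi|$. This gives the first inequality of (1). The second follows from $m\ge N-1$, which gives $|\Pi|\le(N-1)(N-2)$.

Finally, the Cauchy–Schwarz inequality gives $\sum_\Pi(\kappa+1)\cdot\sum_\Pi\frac1{\kappa+1}\ge|\Pi|^2$, and (2) follows. ∎

In the other direction, a node can abandon most of its channels. Keeping a small random sample of them preserves most of its two-hop routes, because (1) shows that these routes are highly redundant. We write $x^+=\max\{x,0\}$.

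**Lemma 3.** *In an equilibrium with $\alpha>1$, every node $\rho$ and every $\theta\in(0,1)$ satisfy*
$$\mathrm{SC}\le2\alpha N+N\sum_t\min\{\operatorname{dist}(\rho,t),L\},\tag{3}$$
$$(1-\theta)\alpha m\le N^2+2m+2\alpha N+\frac{\alpha N}{e\theta(1-\theta)}+N\sum_t(\operatorname{dist}(\rho,t)-2)^+.\tag{4}$$

*Proof.* Fix a breadth-first search tree rooted at $\rho$. Let $u$ keep its channels in this tree, keep each of its other channels independently with probability $\theta$, and open a channel to $\rho$ if $u\ne\rho$. Let $D'(u)$ be its resulting payment cost. No outcome of this experiment improves on $\operatorname{cost}(u)$. Discarding the revenue after the deviation, taking expectations and summing over $u$, we get
$$\mathrm{SC}\le2\alpha N+\theta\alpha m+\sum_u\mathbb E\,D'(u).$$
The tree survives, so $u$ reaches each node $t$ with at most $\operatorname{dist}(\rho,t)$ intermediaries. Using the deviation with $\theta=0$ proves (3).

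Now let $\theta>0$. If $(u,t)\in\Pi$, each of the $\kappa(u,t)$ two-hop paths from $u$ to $t$ survives independently with probability at least $\theta$. So $t$ contributes at most
$$1+(1-\theta)^{\kappa(u,t)}+(\operatorname{dist}(\rho,t)-2)^+$$
to $\mathbb E\,D'(u)$. A node $t\in\Gamma(u)$ contributes at most $2+(\operatorname{dist}(\rho,t)-2)^+$. Over all $u$ and $t$, the constant terms add up to $|\Pi|+4m\le N^2+2m$. Furthermore,
$$(\kappa+1)(1-\theta)^{\kappa+1}\le(\kappa+1)e^{-\theta(\kappa+1)}\le\frac1{e\theta},$$
so (1) gives $\sum_\Pi(1-\theta)^\kappa\le\alpha N/(e\theta(1-\theta))$. Together with $\mathrm{SC}\ge\alpha m$, this proves (4). ∎

### 3.2 Complete multipartite graph

Let $\alpha>1$, and let $G$ be complete multipartite with parts $V_j$ of sizes $n_j$, each channel being opened once. Consider a node $u\in V_i$ such that $G-u$ has at least two nonempty parts.

*Cost Functions.* Suppose that a strategy gives $u$ exactly $x_j$ neighbors in $V_j$. Then $D(u)\ge N-1-\sum_jx_j$. Since $G-u$ has diameter at most two, $u$ earns only from pairs of its neighbors that lie in the same part. Such a pair in $V_j$ has $p_j$ common neighbors including $u$, where $p_j=N-n_j$ for $j\ne i$ and $p_i=N-n_i+1$. If other nodes open $a$ channels to $u$, it follows that
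$$\operatorname{cost}(u)\ge N-1-\alpha a+\sum_jg_j(x_j),\qquad g_j(x)=(\alpha-1)x-\frac{x(x-1)}{p_j}.\tag{5}$$
Equality holds for the current strategy. So $u$ has no profitable deviation if each current $x_j$ minimizes the concave function $g_j$ over the values available to $u$.

*Nash Equilibrium.* We use the layered construction that Kleinberg et al. [11] introduced for their game.

**Theorem 1.** *An equilibrium exists for every $\alpha>0$. For $1<\alpha<(N-1)/2$, one is obtained as follows. Put $c=\lfloor(N-1)/\alpha\rfloor$ and $d=N-c$. Split $V$ into parts $V_1,\dots,V_r$ of size $d$ and a possibly empty part $V_0$ of size less than $d$. Each node of $V_i$ opens channels to all nodes of all parts $V_j$ with $j>i$.*

*Proof.* Let $1<\alpha<(N-1)/2$. Then $2\le c\le N-2$, so every part has at most $N-2$ nodes and (5) applies to each $u\in V_i$. For $j<i$, the value $x_j=n_j$ is forced. For $j>i$,
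$$g_j(d)=d\Big(\alpha-\frac{N-1}{c}\Big)\le0=g_j(0),$$
so $x_j=d$ is optimal by concavity. For $1\le x\le n_i-1$,
$$\frac{g_i(x)}x\ge\alpha-1-\frac{d-2}{c+1}=\alpha-\frac{N-1}{c+1}\ge0,$$
so $x_i=0$ is optimal.

The remaining fees are covered by the star and the clique of [4]. For $\alpha\ge(N-1)/2$, take the star opened by its center. The last calculation with $c=1$ applies to the outer nodes, and the center pays $L\ge\alpha$ for each channel it drops. For $\alpha\le1$, take the clique with each channel opened once. No deviating node can earn anything, and each dropped channel costs it at least $\min\{1,L\}\ge\alpha$. ∎

If $c\le N/2$, the construction gives $K_{c,N-c}$. For larger $c$, it has at least three nonempty parts.

### 3.3 Social cost of an arbitrary equilibrium

To apply (3), we need a node that is close to all others. We use a theorem of Meir and Moon [14]: for an integer $q\ge1$, a connected graph on $N\ge q$ nodes has a set of at most $N/q$ nodes such that every node is within distance $q-1$ of the set.

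**Lemma 4.** *Let $\alpha>1$ and $q=\lfloor4\alpha/N\rfloor+1$. Every equilibrium has a node $\rho$ with $\min\{\operatorname{dist}(\rho,t),L\}\le8q$ for all $t$.*

*Proof.* We may assume $L>8q$ and $N>8q$, since otherwise any node will do. Choose $u$ with $B(u)\le D(u)$, and let it add channels to a set given by the Meir–Moon theorem. This costs at most $\alpha N/q<N^2/4$. Afterwards all nodes are within distance $q$ of $u$, so $u$ pays at most $(q-1)N$ in fees. It also has share one in each pair of other nodes whose distance in $G$ exceeds $2q$.

The deviation is not profitable, so there are at most $N^2/4+(q-1)N$ such ordered pairs. Including the pairs that contain $u$, there are at most $N^2/4+(q+1)N<N^2/2$. Hence some node $\rho$ has at least $N/2$ nodes within distance $2q$.

Suppose that $\operatorname{dist}(\rho,t)>8q$. Then $t$ pays at least $6q$ for each of these nodes, and would pay at most $2q$ after opening a channel to $\rho$. It would save at least $2qN>\alpha$, a contradiction. ∎

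**Theorem 2.** *For $\alpha>1$, every equilibrium satisfies*
$$\frac16\Big(1+\frac N\alpha\Big)\le\frac{\mathrm{SC}}{\alpha(N-1)}\le46\Big(1+\frac N\alpha\Big).$$

*Proof.* Lemma 4 and (3) give $\mathrm{SC}\le2\alpha N+8qN^2\le8N^2+34\alpha N$. The upper bound follows from $N/(N-1)\le4/3$.

The sum $\sum_\Pi\kappa$ is twice the number of induced paths with two edges. Each edge lies in at most $N-2$ such paths, so the sum is at most $m(N-2)$. Put $\gamma=\frac1\alpha-\frac1{N-2}<1$. By (2), $m\ge\gamma|\Pi|\ge\gamma N(N-1)-2m$. Therefore
$$\frac{3m}{N-1}\ge\gamma N\ge\frac N\alpha-2.\tag{6}$$
Adding $3m/(N-1)\ge3$ and using $\mathrm{SC}\ge\alpha m$ gives the lower bound. ∎

### 3.4 Complete bipartite graph

In Lemmas 5–8 we fix an arbitrary equilibrium with $500\le\alpha\le N/500$. The first step is to sharpen the upper bound on the number of channels.

**Lemma 5.** *We have $m+N\le1.08\,N^2/\alpha\le0.00216\,N^2$.*

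*Proof.* By Lemma 2, some node $\rho$ is far from at most $\alpha$ nodes. So at least $N-\alpha$ nodes lie within distance two of $\rho$. A node at distance six or more from $\rho$ is at distance at least four from all of them, and a channel to $\rho$ would save it at least $N-\alpha>\alpha$. Thus no such node exists, and $\sum_t(\operatorname{dist}(\rho,t)-2)^+\le3\alpha$.

Apply (4) with $\theta=1/40$, for which $1/(e\theta(1-\theta))<16$:
$$0.975\,\alpha m\le N^2+2m+21\alpha N\le1.042\,N^2+0.004\,\alpha m.$$
Hence $\alpha m\le1.074\,N^2$. Adding $\alpha N\le0.002\,N^2$ proves the claim. ∎

Call a node a *center* if its degree exceeds $N/5$, and an *outer node* otherwise. Let $c$ be the number of centers and $d=N-c$. By Lemma 5,
$$c\le10m/N\le0.0216\,N.\tag{7}$$

For a fixed node $v$, the sum of $\kappa(v,t)$ over the non-neighbors $t$ of $v$ counts the edges between $\Gamma(v)$ and these non-neighbors. Each edge is counted at most once, so
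$$\sum_{t:\,(v,t)\in\Pi}(\kappa(v,t)+1)\le m+N\le1.08\,N^2/\alpha.\tag{8}$$
This limits the competition for the traffic of each individual node. The next lemma is the core of the argument: with so little competition, a node that already has many neighbors profits from acquiring all outer nodes.

**Lemma 6.** *Every center is adjacent to every outer node.*

*Proof.* Suppose that $u$ is a center and that the set $T$ of outer nodes not adjacent to $u$ is nonempty. Write $|T|=\tau N$ and $\deg u=\delta N$. Then $\delta>0.2$, and $\tau+\delta\ge0.9784$ by (7).

If $v\in T$ and $t\ne u$ is at distance two from $v$, then $u$ has no share in $(v,t)$ or $(t,v)$. Once $u$ is adjacent to both $v$ and $t$, each of these shares is $1/(\kappa(v,t)+1)$. By Lemma 1, it suffices to find new channels for which these gains alone exceed the price.

**(Deviation A)** If $\tau\le0.04$, let $u$ open one channel, to some $v\in T$.

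At most $\alpha$ neighbors of $u$ are far from $v$, since otherwise $v$ would profit from opening a channel to $u$. At most $N/5$ neighbors of $u$ are adjacent to $v$. So the set $Y$ of neighbors of $u$ at distance exactly two from $v$ satisfies
$$|Y|\ge(0.9384-0.002-0.2)N=0.7364\,N.$$
By the Cauchy–Schwarz inequality and (8), $u$ gains at least
$$\sum_{t\in Y}\frac2{\kappa(v,t)+1}\ge\frac{2|Y|^2}{m+N}\ge\frac{2\cdot0.7364^2}{1.08}\,\alpha>\alpha.$$

**(Deviation B)** If $\tau>0.04$, let $u$ open channels to all of $T$.

Let $Q_1$ and $Q_2$ be the sets of pairs at distance exactly two in $T\times T$ and in $T\times\Gamma(u)$, respectively. By Lemmas 2 and 5, at most $N+2m+\alpha N\le0.00632\,N^2$ pairs of $V\times V$ are not at distance two. Since $\sqrt2\cdot0.00632<0.009$,
$$|Q_1|+\sqrt2\,|Q_2|\ge\tau\varphi N^2,\qquad\text{where }\varphi=\tau+\sqrt2\,\delta-\frac{0.009}\tau.$$

We claim that $\varphi>1.04$. For $\tau\ge1/2$,
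$$\varphi\ge0.9784+0.2(\sqrt2-1)-0.018>1.04.$$
For $0.04<\tau<1/2$, substituting $\delta\ge0.9784-\tau$ gives $\varphi\ge1.38-0.42\tau-0.009/\tau$. This expression is concave and exceeds $1.1$ at both ends of the interval, which proves the claim.

Each pair of $Q_2$ also pays in the reverse direction. By the Cauchy–Schwarz inequality, and by (8) summed over $v\in T$, node $u$ gains at least
$$\sum_{Q_1}\frac1{\kappa+1}+\sum_{Q_2}\frac2{\kappa+1}\ge\frac{(|Q_1|+\sqrt2\,|Q_2|)^2}{|T|(m+N)}\ge\frac{\varphi^2}{1.08}\,\alpha|T|>\alpha|T|.$$

In both cases $u$ has a profitable deviation, a contradiction. ∎

We have not yet shown that any center exists. This follows because outer nodes cannot supply the routes required by Lemma 2.

**Lemma 7.** *We have $c\ge N/(2\alpha)$.*

*Proof.* Lemma 5 gives $|\Pi|\ge0.995\,N^2$, and the range of $\alpha$ gives $N-2-\alpha\ge0.997\,N$. Each node $y$ is a common neighbor of at most $(\deg y)^2$ ordered pairs. So (2) yields
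$$0.99\,\frac{N^3}\alpha\le\sum_\Pi\kappa\le\sum_y(\deg y)^2\le cN^2+\frac N5\cdot2m\le cN^2+0.432\,\frac{N^3}\alpha.$$
Rearranging proves the claim. ∎

**Lemma 8.** *Every channel is opened by a center and leads to an outer node.*

*Proof.* By Lemmas 6 and 7 and by (7), $G$ contains a spanning $K_{c,d}$ with $c,d\ge2$. So all routes have at most two hops, and non-adjacent nodes lie on the same side.

Let $u$ drop a channel that it opened to $v$. Its distance to $v$ becomes at most three, and its other distances are unchanged. Its shares in pairs not containing $v$ are unchanged too. It therefore saves $\alpha$ and loses at most
$$2+\sum_{t\in\Gamma(u),\ (v,t)\in\Pi}\frac2{\kappa(v,t)}.$$
If $v$ is a center, every $t$ in the sum is a center and $\kappa(v,t)\ge d$. The loss is then at most $2+2c/d<\alpha$. If $u$ and $v$ are both outer nodes, the sum has at most $N/5$ terms, each with $\kappa(v,t)\ge c\ge N/(2\alpha)$. The loss is then at most $2+0.8\alpha<\alpha$. Neither case can occur in an equilibrium. ∎

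**Theorem 3.** *Let $500\le\alpha\le N/500$. In every equilibrium the network is a complete bipartite graph $K_{c,N-c}$, all channels are opened by the side of size $c$, and*
$$\frac{N-1}\alpha-1\le c<\frac{N-1}\alpha+\frac3\alpha.$$
*If $(N-1)/\alpha$ is at distance at least $3/\alpha$ from every integer, there is exactly one equilibrium up to renaming the nodes, and it has $c=\lfloor(N-1)/\alpha\rfloor$.*

*Proof.* Lemmas 6 and 8 determine the network and the ownership of its channels. It remains to bound $c$, for which we use two deviations from [4].

An outer node could open channels to the other $d-1$ outer nodes. It would gain $(d-1)+(d-1)(d-2)/(c+1)$. Hence $\alpha\ge1+\frac{d-2}{c+1}=\frac{N-1}{c+1}$, which is the lower bound.

A center has cost
$$\alpha d+(c-1)-\frac{d(d-1)}c=N-1+d\Big(\alpha-\frac{N-1}c\Big).$$
By opening only one channel to another center and one to an outer node, it would have cost at most $2\alpha+N-3$. Therefore $c-(N-1)/\alpha<2c/d$. By (7), the right side is below $0.05$. So $c<N/\alpha+0.05$, and with $d\ge0.9784\,N$ this gives $2c/d<3/\alpha$.

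Under the last hypothesis, the only integer in the resulting interval is $\lfloor(N-1)/\alpha\rfloor$. Theorem 1 shows that this equilibrium exists. ∎

**Corollary 1.** *For $500\le\alpha\le N/500$, the prices of anarchy and stability both equal $N(\alpha-1)/\alpha^2+O(1)$. In every equilibrium, the ratio of total channel costs to total routing fees is $1+O(1/\alpha+\alpha/N)$.*

*Proof.* The social cost of an equilibrium is $cd/(N-1)$ times the optimum. The second ratio is $\alpha cd/(c(c-1)+d(d-1))$. Substitute $c=N/\alpha+O(1)$ and $d=N-c$. ∎

Thus, for $1\ll\alpha\ll N$, the centers pass almost all of their fee income on to the miners.

### 3.5 Other equilibria

We now show that the range in Theorem 3 can be widened by at most constant factors. At high fees, sharing the channel costs between the two sides creates additional equilibria.

**Proposition 1.** *Let $N\ge8$ be divisible by four, and let $2\le\alpha\le5/2-2/N$. Then $K_{N/2,N/2}$, with each node opening half of its channels, is an equilibrium. Its network differs from that of Theorem 1.*

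*Proof.* Put $n=N/2$ and split the two sides into halves $A_1,A_2$ and $B_1,B_2$. Opening all channels in the cyclic order $A_1\to B_1\to A_2\to B_2\to A_1$ gives such an ownership.

Apply (5). For a node's own part, $g_i(x)\ge0$ because $\alpha-1\ge1$. For the opposite part, the available values are $n/2\le x_j\le n$, and
$$g_j(n)-g_j(n/2)=\frac n2\Big(\alpha-\frac52+\frac1n\Big)\le0.$$
So $x_j=n$ is optimal by concavity. The network of Theorem 1 has $c<N/2$ for these fees. ∎

At low fees, an equilibrium need not be complete bipartite at all.

**Proposition 2.** *Let $\alpha\ge5N$, and let $h,y,v$ be distinct nodes. Let $h$ open channels to all other nodes except $v$, let $y$ open a channel to $v$, and let no other channel be opened. This is an equilibrium of diameter three.*

*Proof.* Node $h$ already earns its maximum possible revenue. Under any strategy, it spends at least $\alpha$ on each singleton component of $G-h$ and at least $\alpha+1$ on $\{y,v\}$. These are its current expenses.

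Let $u\ne h$ open $j$ channels, so that it has at most $j+1$ neighbors. Pairs avoiding $u$ and $v$ are within distance two in $G-u$. Hence $B(u)\le j(j+1)+2N$, and $\operatorname{cost}(u)\ge j(\alpha-N)-2N$.

For $u\ne y$ and $j\ge1$, this is at least $2N$, while the current cost is at most $2N$. The current cost of $y$ is below $\alpha$. With $j\ge2$, its cost would exceed $\alpha$ by the same bound. With $j\le1$ and no channel to $v$, its cost would be at least $L+j(\alpha-2)\ge\alpha$. ∎

### 3.6 The two-hop game

Finally, consider the variant in which only two-hop routes matter:
$$\operatorname{cost}(u)=\alpha|S_u|+(N-1-\deg u)-\sum_{(s,t)\in\Pi,\ s,t\in\Gamma(u)}\frac1{\kappa(s,t)}.$$
Up to normalization, this is the structural holes game of [11] with harmonic benefits and uniform link costs.

**Corollary 2.** *Theorem 3 holds for the two-hop game, again for $500\le\alpha\le N/500$.*

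*Proof.* Additional channels still reduce no share of their opener, and no channel is opened twice. The first inequality of (1), and hence (2) and (6), are proved as before. Inequality (6) gives $m\ge N-1$, so all of Lemma 2 holds.

A node that opens nothing has cost below $N$. Thus $\alpha m\le\mathrm{SC}\le N^2$, which gives Lemma 5. In Deviation A of Lemma 6, let $Y$ contain all neighbors of $u$ not adjacent to $v$. This is valid because $u$ now has no share in far pairs. The remaining arguments, including (5) and the multipartite construction, are unchanged. ∎

## 4 Related Work

The game is due to Avarikioti, Scheuner and Wattenhofer [4], who found the complete bipartite equilibria and computed their fee intervals. Avarikioti, Heimbach, Wang and Wattenhofer [2] give separate weights to fees earned and fees paid. With equal weights, their game is ours with $L=\infty$. They prove that best responses are NP-hard to compute, analyze paths, cycles, stars and complete bipartite graphs, and show that the clique is the only equilibrium when, in our notation, $\alpha<1$. Avarikioti et al. [3] study joining strategies and the stability of simple topologies under non-uniform demand. To our knowledge, no earlier work classifies all equilibria at intermediate fees.

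For $1<\alpha\le2N^2$, the bound on the price of anarchy in [2] is $O(N)$. Their social cost includes an additive term, equal to $N(N-1)(N-2)$ in our units. Under that convention and with equal weights, the estimate $\mathrm{SC}\le8N^2+34\alpha N$ from Theorem 2 improves their bound to $O(1)$. The stability intervals for complete bipartite graphs in [2, 4] are computed with one side opening all channels. Proposition 1 shows that other ownerships can be stable beyond them.

Kleinberg, Suri, Tardos and Wexler [11] study the closest model outside payment networks. They construct complete multipartite equilibria and show that, for harmonic benefits with fixed parameters, all equilibria have quadratically many edges. Theorem 1 adapts their construction, and the lower bound of Theorem 2 is a fee-dependent counterpart of their density result. The same graphs were recently used to prove existence of pairwise stable networks under node failures [12].

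Other models that reward intermediation include [5, 6, 9]. Istrate and Bonchiş [10] characterize pairwise stable networks for betweenness with vanishing link costs. That class contains complete bipartite graphs, but also non-bipartite ones.

Network creation games with distance costs go back to Fabrikant et al. [8]. The deviation that keeps a shortest-path tree and buys a link to its root is standard there [1]. Lemma 3 combines it with random sampling to obtain the nearly exact constant that Lemma 6 needs. Ersoy et al. [7] consider how a single node should choose channels to maximize its fee income. Corollary 1 is an instance of the classical observation that entry can be socially excessive when entrants take business from incumbents [13].

## 5 Conclusion

Under uniform demand and a fixed fee with $500\le\alpha\le N/500$, the complete bipartite graphs of [4] are the only pure equilibria. The fee determines the shape of the network, who pays for it and, to within one, the number of centers. In this range, a higher fee sustains more centers at a nearly proportional increase in social cost, and selecting a different equilibrium cannot avoid that cost.

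We have not located the exact ends of the range. The classification remains open for $5/2\le\alpha<500$ and for $N/500<\alpha<5N$. In particular, does it hold from $\alpha=5/2$ all the way to $\alpha=(N-1)/2$, where the star becomes stable?
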